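# A NELDER–MEAD BARRIER METHOD WITH LEVEL FRAMES: ASYMPTOTIC SUPERLINEAR CONVERGENCE ON CONTINUOUS SUBANALYTIC PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuation phase is added to Price's Nelder–Mead barrier method. Only function values are used, and the objective is evaluated only at strictly feasible points. Suppose the problem functions are continuous, the objective attains its minimum over the closure of the strictly feasible set, and the functions are subanalytic near one minimizer. Then, in exact arithmetic, the whole sequence of iterates converges to a global minimizer over that closure. The error after $N$ evaluations is at most $\exp(-A^N)$ for all large $N$, where $A>1$ depends on the problem. No differentiability, Lipschitz continuity, constraint qualification or nondegeneracy is assumed. No deterministic feasible-point method can improve on the doubly exponential form of this bound. The result is asymptotic: starting data for the new phase are found by enumeration, and no bound on the cost of that search is given.

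*2020 Mathematics Subject Classification.* Primary: 65K05; Secondary: 90C56, 32B20.

*Key words and phrases.* Derivative free, barrier method, frames, subanalytic functions, superlinear convergence.

## 1. Introduction

This paper strengthens the convergence theorem for a derivative free barrier method of Price [20], by adding one step to that method. The problem is

$$
\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad c_i(x)\le 0,\quad i=1,\dots,q, \tag{1}
$$

where $q\ge1$ and only values of $f$ and the $c_i$ are available. Write $F$ for the feasible region, $\Omega=\{x: c_i(x)<0\ \forall i\}$, and $f^*=\inf_\Omega f$. As in [20], the closure $\overline\Omega$ stands in for $F$.

Price applies a variant of the Nelder–Mead method [19] to a barrier function. Each minimization ends at a quasi-minimal frame [10], which is a set of $n+1$ points surrounding a centre, none of them much lower than the centre. His main result [20, Theorem 4.3] concerns a subsequence of frames which pass the test for reducing the barrier parameter. Under his standing assumptions, it shows that the limit of their centres is a Karush–Kuhn–Tucker (KKT) point, provided the multiplier estimates converge and the objective and active constraints are strictly differentiable there.

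Related derivative free methods also have guarantees about limit points. For smooth problems these are KKT points under the Mangasarian–Fromovitz constraint qualification (MFCQ) [7, 8, 16]. Clarke stationarity is obtained for nonsmooth problems in [2], and the covering step of [1] yields local minimizers by dense sampling. These theorems give neither convergence of the whole sequence nor a rate.

Fast rates for nonsmooth problems have relied on derivatives and on regularity at the solution. Davis and Jiang [11] obtain nearly linear convergence under quadratic growth and structural conditions which hold for generic semialgebraic functions. Charisopoulos and Davis [9] obtain superlinear convergence for sharp semismooth problems with known optimal value. Lewis and Wylie [17] obtain it for nondegenerate maxima of smooth functions, using Hessians.

It is shown here that function values alone give superlinear convergence to a global minimizer of $f$ on $\overline\Omega$, whenever the problem functions are continuous, and subanalytic near one such minimizer. This class contains the continuous functions built from analytic ones by finitely many sums, products, compositions, maxima, minima and positive rational powers. The minimizer need not be isolated, and multipliers need not exist there. To my knowledge, not even a linear rate has been published for this whole class.

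The new device is the *level frame*. In one dimension, a short and nearly horizontal chord can be placed across a minimum. Its ends lie where the function is smooth, however singular the minimum is. In $n$ dimensions a nested arrangement of $2^n$ points does the same job. These points will be shown to solve a smooth, nonsingular system of equations, and to approach a minimizer along an analytic curve. That curve can be followed by Newton steps and extrapolation.

The other ingredients are borrowed. Extrapolation along barrier paths goes back to Fiacco and McCormick [14]. Making a path analytic by a power substitution is the idea of the power series method of [18]. It is applied to central paths in [3], although such paths need not exist for nonconvex problems. Keeping several points in different smooth regions is an idea of [17]. Hierarchies of small parameters are standard in real algebraic geometry [4], and trying hypotheses in turn until one survives is Gold's identification by enumeration [15].

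Section 2 defines level frames and states the method, and Section 3 describes the continuation sub-algorithm. Section 4 contains the convergence theory, including the main result (Theorem 4.6) and a lower bound. Examples and limitations are discussed in Section 5, and Section 6 concludes.

## 2. The Level Frame Barrier Algorithm

The new phase uses an inverse barrier function with a quadratic term anchored at a point $a$:

$$
B(x,\nu,w)=f(x)+\nu\|x-a\|^2+w\sum_{i=1}^q\frac{-1}{c_i(x)},\qquad x\in\Omega, \tag{2}
$$

where $\nu,w>0$. One *evaluation* means calculating the constraints at a point, and also $f$ if the point lies in $\Omega$. The least value of $f$ found so far is denoted by $f_{\rm best}$.

### 2.1. Frames

Let $\Sigma$ be the set of binary words of length less than $n$, including the empty word $\emptyset$. It has $2^n-1$ members. Take positions $y\in\mathbb R^\Sigma$ and widths $s\in(0,\infty)^\Sigma$. Each binary word $\tau=\tau_1\cdots\tau_n$ defines a point $p_\tau\in\mathbb R^n$ by

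$$
(p_\tau)_j=y_\sigma+\tau_j s_\sigma,\qquad\text{where }\sigma=\tau_1\cdots\tau_{j-1}.
$$

These $2^n$ points form the frame $\Psi(y,s)$. For a shorter word $\sigma$, the point $p_\sigma$ is defined by padding $\sigma$ on the right with zeros. The *first point* $p_\emptyset=p_\emptyset(y)$ consists of $n$ of the coordinates of $y$.

The construction is recursive. Half of the frame is an $(n-1)$-dimensional frame in the hyperplane $x_1=y_\emptyset$, with data indexed by the words starting with $0$. The other half lies in the hyperplane $x_1=y_\emptyset+s_\emptyset$, and uses the words starting with $1$.

**Definition 2.1.** Given offsets $\omega\in(0,\infty)^\Sigma$, a frame is *$\omega$-level* for a function $G$ if

$$
G(p_{\sigma1})-G(p_{\sigma0})=\omega_\sigma\qquad\forall\sigma\in\Sigma .
$$

All parameters are collected in a vector $u$ with $r=2^{n+1}$ positive entries. Their order matters: first $\nu$, then $w$, and then the pairs $(s_\sigma,\omega_\sigma)$ in dictionary order of $\sigma$. A frame in $\Omega$ is $\omega$-level for $B$ precisely when $H(y,u)=0$, where

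$$
H_\sigma(y,u)=B(p_{\sigma1},\nu,w)-B(p_{\sigma0},\nu,w)-\omega_\sigma,\qquad\sigma\in\Sigma. \tag{3}
$$

This is a square system in $y$.

### 2.2. Adjusting the parameters

The parameters are tied to a single scalar $t>0$ by

$$
u(t)=(t^{d_1},\dots,t^{d_r}),
$$

and $H(y,t)$ is written for $H(y,u(t))$. A *seed* consists of

- an anchor $a\in\mathbb Q^n$;
- positive integers $d_1,\dots,d_r$ and $K$;
- a rational number $t_0\in(0,1/4]$; and
- a polynomial curve $Y_0:\mathbb R\to\mathbb R^\Sigma$ with rational coefficients.

The curve $Y_0$ is a first guess at a solution of $H(y,t)=0$ for $0<t\le t_0$. There are countably many seeds.

### 2.3. The Barrier Method

Fix a sequence $S_1,S_2,\dots$ in which every seed occurs, and a sequence of *probe points* which is dense in $\mathbb R^n$. Neither depends on $f$ or the constraints.

**Algorithm 1. The Level Frame Barrier Framework**

1. Set $m=1$ and initialize Price's method [20, Algorithm 1] at a point $z_0\in\Omega$.
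2. Perform iteration $m$ of Price's method, giving a quasi-minimal frame centre $z_m$.
3. Call Algorithm 2 with the seed $S_m$. If it halts, increment $m$ and go to step 2.

Step 2 is unchanged from [20], and keeps its own logarithmic barrier and parameters. It is finite when $f$ is bounded below on $\Omega$ [20, Theorem 4.1]. Indeed, the best vertex value never rises and can fall by a fixed amount only finitely often. Every other non-final step lowers the worst vertex value by that amount, or makes it finite, and retains the remaining vertices. No other property of step 2 is used below.

The *iterates* are the centres $z_m$ and the points accepted by Algorithm 2, in the order generated. The latest iterate after $N$ evaluations is denoted by $x^{[N]}$.

## 3. The continuation sub-algorithm

The sub-algorithm holds a polynomial approximation $Y_k$ to a curve of level frames. It corrects $Y_k$ at $2K$ values of $t$, interpolates the corrected values, and then reduces $t$ superlinearly.

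**Algorithm 2. The continuation sub-algorithm**

1. Read the seed and set $k=0$.
2. Evaluate the next unused probe point and the point $x_k=p_\emptyset(Y_k(t_k))$. Halt if
   - (a) $x_k\notin\Omega$; or
   - (b) $k\ge1$ and $\|x_k-x_{k-1}\|>t_{k-1}$; or
   - (c) $f(x_j)>f_{\rm best}+t_j$ for some $j\le k$.

   Otherwise accept $x_k$.
3. Set $h=t_k^K$. At each node $t=jt_k/(2K)$, $j=1,\dots,2K$, put $\hat y=Y_k(t)$ and form the matrix $M$ with columns
$$
\frac{H(\hat y+he_\sigma,t)-H(\hat y,t)}{h},\qquad\sigma\in\Sigma,
$$
where $e_\sigma$ is a unit coordinate vector. Halt if a required point is outside $\Omega$ or $M$ is singular. Otherwise set $\tilde y(t)=\hat y-M^{-1}H(\hat y,t)$.
4. Let $Y_{k+1}$ be the polynomial curve of degree less than $2K$ which equals $\tilde y$ at the nodes. Set $t_{k+1}=t_k^{3/2}$, increment $k$, and go to step 2.

At each node, step 3 uses only the frame points and their translates by $h$ along the $n$ coordinate axes. One pass through steps 2 to 4 therefore costs at most

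$$
\Gamma=2K(n+1)2^n+2 \tag{4}
$$

evaluations.

## 4. Convergence Results

Algorithm 1 is analysed in exact arithmetic and without a stopping rule. The first of the following assumptions is in force throughout.

**Assumption 1.** The constraints are continuous on $\mathbb R^n$, a point $z_0\in\Omega$ is given, and $f$ is continuous and bounded below on $\overline\Omega$.

**Assumption 2.** There are a point $z^\circ\in\overline\Omega$ with $f(z^\circ)=f^*$ and a closed ball $U_0$ of positive radius centred at $z^\circ$, such that the graphs of $f$ on $\overline\Omega\cap U_0$ and of each $c_i$ on $U_0$ are subanalytic.

The tests in step 2 ensure that any call of Algorithm 2 which runs forever solves the problem quickly, whatever its seed.

**Theorem 4.1.** *Suppose a call of Algorithm 2 never halts. Then the sequence of iterates has finite length and converges to a minimizer $z^*$ of $f$ on $\overline\Omega$. Moreover there is an $A>1$ such that*

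$$
\max\left\{\|x^{[N]}-z^*\|,\ f(x^{[N]})-f^*\right\}\le\exp(-A^N)\quad\text{for all large }N. \tag{5}
$$

**Proof.** Since $t_0\le1/4$, we have $t_{k+1}\le t_k/2$. By test (b) the sequence $\{x_k\}$ has finite length, and its limit $z^*\in\overline\Omega$ satisfies $\|x_k-z^*\|\le2t_k$.

Every probe point is evaluated at some stage, so $f_{\rm best}\to f^*$. Test (c) then gives $f(x_k)\le f^*+t_k$ for every $k$, and hence $f(z^*)=f^*$.

Only finitely many evaluations precede the call. By (4), for large $N$ we have $x^{[N]}=x_k$ with $k\ge N/\Gamma-O(1)$. As $t_k\le4^{-(3/2)^k}$, inequality (5) holds whenever $1<A<(3/2)^{1/\Gamma}$. $\square$

It remains to show that, under Assumption 2, some seed never causes a halt.

### 4.1. Subanalytic sets and small parameters

A set or function is called *definable* if it is globally subanalytic. Compact subanalytic sets and all semialgebraic sets are definable. The following standard facts are used [5, 12, 13].

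- **(F1)** A set described by a first order formula in definable sets and functions is definable. A definable subset of $\mathbb R$ is a finite union of points and intervals. In a definable family of finite sets, the number of elements is bounded.
- **(F2)** A definable family of nonempty sets has a definable selection.
- **(F3)** Apart from finitely many points, the domain of a definable function of one variable splits into finitely many intervals, on each of which the function is continuous and either constant or strictly monotone.
- **(F4)** A definable map on an open subset of $\mathbb R^D$ is $C^2$ off a relatively closed definable set of dimension less than $D$. Definable maps do not increase dimension, and definable subsets of $\mathbb R^D$ of dimension less than $D$ have measure zero.
- **(F5)** If $\varphi$ is bounded and definable on $(0,\varepsilon)$, then $\varphi(t^\rho)$ extends analytically to a neighbourhood of $t=0$ for some positive integer $\rho$. Consequently a positive definable function of $t$ exceeds some power $t^L$ for all small $t>0$.

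A property of $u\in(0,\infty)^r$ is said to hold *eventually* if it holds for all sufficiently small $u_1$, for all sufficiently small $u_2$, and so on up to $u_r$. Each threshold may depend on the earlier coordinates. If finitely many properties hold eventually, so does their conjunction. Inserting coordinates on which a property does not depend has no effect. A function of $u$ is said to *tend to* $\ell$ if it eventually lies in each neighbourhood of $\ell$.

**Lemma 4.2.**

*(a) For each definable property, either it or its negation holds eventually.*

*(b) Each definable real function of $u$ which is eventually defined tends to a limit in $[-\infty,\infty]$.*

*(c) The vector $u$ eventually avoids any definable set of measure zero.*

*(d) If a definable property holds eventually, there are positive integers $d_1,\dots,d_r$ such that it holds at $(t^{d_1},\dots,t^{d_r})$ for all small $t>0$.*

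**Proof.** (a) By (F1), a definable subset of $\mathbb R$ either contains or misses some interval $(0,\varepsilon)$. The quantifier "for all sufficiently small" also preserves definability. Hence negation can be moved through the $r$ quantifiers one at a time.

(b) By (a), the limit is the supremum of the real numbers which the function eventually exceeds.

(c) By Fubini's theorem and induction on $r$, a definable set which eventually contains $u$ has positive measure. Now apply (a).

(d) Let $\Pi_j(u_1,\dots,u_j)$ state that the property holds eventually in the remaining coordinates. Then $\Pi_0$ is true. Suppose $\Pi_{j-1}(t^{d_1},\dots,t^{d_{j-1}})$ holds for small $t$. Consider the supremum of those $\varepsilon\le1$ for which $\Pi_j(t^{d_1},\dots,t^{d_{j-1}},u_j)$ holds for all $u_j\in(0,\varepsilon)$. This is a positive definable function of $t$, so by (F5) it exceeds some $t^{d_j}$ for small $t$. Induction on $j$ completes the proof. $\square$

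### 4.2. A curve of level frames

The next lemma is the central step. It places a level frame in any strict sublevel set above the minimum value.

**Lemma 4.3.** *Let $G:\mathbb R^n\to(-\infty,b]$ be continuous, definable, and equal to $b$ outside a compact set. Let $\min G<b'\le b$. Then, eventually in the parameters $(s_\sigma,\omega_\sigma)_{\sigma\in\Sigma}$, there is an $\omega$-level frame for $G$ with widths $s$ on which $G<b'$.*

**Proof.** The proof is by induction on $n$. For $n=0$ a frame is a single point, and there is nothing to prove. Let $n\ge1$, and write the parameters as $(s_\emptyset,\omega_\emptyset,u')$. The function

$$
g(\xi)=\min_{x'\in\mathbb R^{n-1}}G(\xi,x')
$$

is continuous and definable, and equals $b$ for large $|\xi|$. Let $\beta$ be its largest global minimizer.

First the two halves of the frame are chosen. For $i\in\{0,1\}$ and $\xi\in\mathbb R$, consider the level frames for $G(\xi,\cdot)$ whose widths and offsets are indexed by the words starting with $i$. When such frames exist, use (F2) to select one, definably in $(\xi,u')$, on which the maximum of $G$ is within $s_i$ of its infimum over all of them. (If $n=1$, select the point $\xi$.)

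Fix $\xi$ with $g(\xi)<b$. The induction hypothesis applies to $G(\xi,\cdot)$ with any bound in $(g(\xi),b]$. Hence

$$
\text{the selected frame exists eventually, and all values of }G\text{ on it tend to }g(\xi). \tag{6}
$$

Next the discontinuities of these selections are located. Let $E_i(u')$ be the set of $\xi$ for which the selected frame exists and has $G<b'$ at all its points. For $\xi\in E_i(u')$, let $v_i(\xi,u')$ be the value of $G$ at its first point. Call $\xi$ *exceptional* for $u'$ if, for $i=0$ or $1$, it is a boundary point of $E_i(u')$ or a discontinuity of $v_i(\cdot,u')$.

By (F1) and (F3) the number of exceptional points is bounded independently of $u'$, so by Lemma 4.2(a) it is eventually constant. Listed in increasing order, these points are definable functions of $u'$, and so have limits by Lemma 4.2(b). Let $Z$ be the set of their finite limits. Then $Z$ is finite and does not depend on $s_\emptyset$ or $\omega_\emptyset$. Any compact interval disjoint from $Z$ eventually contains no exceptional point.

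Finally the two halves are balanced. Let $s_\emptyset$ be small enough that $g<b'$ on $[\beta-s_\emptyset,\beta+s_\emptyset]$, and put

$$
\varphi(\xi)=g(\xi+s_\emptyset)-g(\xi).
$$

The choice of $\beta$ gives $\varphi(\beta-s_\emptyset)\le0<\varphi(\beta)$. Thus each $\omega_\emptyset\in(0,\varphi(\beta))$ is attained by $\varphi$ in $(\beta-s_\emptyset,\beta)$. Exclude the finitely many values taken by $\varphi$ on $Z\cup(Z-s_\emptyset)$ and at the ends of its intervals of monotonicity. Every remaining $\omega_\emptyset$ is attained inside an interval on which $\varphi$ is strictly monotone. So for all sufficiently small $\omega_\emptyset$ there is a compact interval $I\subset(\beta-s_\emptyset,\beta)$ such that

- $\varphi-\omega_\emptyset$ has strictly opposite signs at the two ends of $I$; and
- neither $I$ nor $I+s_\emptyset$ meets $Z$.

Fix such $s_\emptyset$, $\omega_\emptyset$ and $I$. The following statements hold eventually in $u'$. By (6), the ends of $I$ lie in $E_0(u')$ and the ends of $I+s_\emptyset$ lie in $E_1(u')$. Neither interval contains an exceptional point. Therefore $I\subset E_0(u')$, $I+s_\emptyset\subset E_1(u')$, and

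$$
\xi\mapsto v_1(\xi+s_\emptyset,u')-v_0(\xi,u')-\omega_\emptyset
$$

is continuous on $I$. By (6) this function has opposite signs at the ends of $I$, so it has a zero $y_\emptyset\in I$. The halves selected at $y_\emptyset$ and $y_\emptyset+s_\emptyset$ together form the required frame. $\square$

The offsets $\omega$ now allow Sard's theorem to be used, which makes these frames regular solutions of (3).

**Theorem 4.4.** *Let Assumption 2 hold. There are $a\in\mathbb Q^n$, positive integers $d_1,\dots,d_r,L$, a number $\bar t\in(0,1)$, and a curve $y(t)$ which is analytic on a neighbourhood of $[0,\bar t]$ with $y'(0)=0$, such that for $0<t\le\bar t$:*

*(a) $H(y(t),t)=0$ and $\|H_y(y(t),t)^{-1}\|\le t^{-L}$;*

*(b) whenever $\|y-y(t)\|\le t^L$, the frame $\Psi(y,s(t))$ lies in $\Omega$ and $f(p_\emptyset(y))\le f^*+t$; and*

*(c) on that ball $H(\cdot,t)$ is $C^2$, with $\|H_{yy}\|\le t^{-L}$.*

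**Proof.** Choose a closed ball $U\subset U_0$, with rational centre $a$ and radius $R$, whose interior contains $z^\circ$. Put $X=\Omega\cap\operatorname{int}U$. This set is open and definable, and $B$ is a definable function of $(x,\nu,w)$ for $x\in X$.

Fix $\nu>0$ and set $b=f^*+\nu R^2$. Points of $X$ close to $z^\circ$ satisfy $f(x)+\nu\|x-a\|^2<b$. So for all small $w$, the function $B$ is less than $b$ somewhere in $X$.

If $x\in\Omega\cap U$ and $B(x,\nu,w)\le b$, then (2) gives $\|x-a\|<R$ and $c_i(x)\le-w/(\nu R^2)$ for all $i$. Such points therefore form a compact subset of $X$. Hence the function $G$ equal to $\min\{B,b\}$ on $X$, and to $b$ elsewhere, is continuous. Lemma 4.3 applies to it with $b'=b$. It follows that, eventually in $u$, there is a $y$ with

$$
\Psi(y,s)\subset X,\qquad H(y,u)=0,\qquad f(p_\emptyset(y))<f^*+\nu R^2. \tag{7}
$$

Call $u$ *critical* if (7) has a solution near which $H(\cdot,u)$ is not $C^2$, or at which $H_y$ is singular. The critical vectors form a definable set. For fixed $\nu,w,s$ we can write $H=\Delta(y)-\omega$, where $\Delta$ is a definable map from the open set $\{y:\Psi(y,s)\subset X\}$ to $\mathbb R^\Sigma$. By (F4), the points near which $\Delta$ is not $C^2$ have an image of measure zero. By Sard's theorem, so do the critical points of its $C^2$ part. Fubini's theorem shows that the set of critical $u$ has measure zero, and by Lemma 4.2(c) it is eventually avoided.

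Lemma 4.2(d) now gives exponents $d_j$ such that, for small $t$, the vector $u(t)$ is not critical and (7) is solvable. Select a solution $y(t)$ definably. It is bounded, because each $y_\sigma$ is a coordinate of a point of $U$. By (F5), $y(t^\rho)$ is analytic at $0$ for some $\rho$. Replace $t$ by $t^{2\rho}$, which multiplies all the exponents by $2\rho$. Then $y$ is analytic at $0$, $y'(0)=0$, and $\nu(t)R^2\le t^2R^2<t$ for small $t$.

For each small $t$, consider those $\delta\in(0,1]$ for which (a), (b) and (c) hold with $t^L$ replaced by $\delta$ and $\Omega$ replaced by $X$. These form an interval with left end $0$. It is nonempty by (7), continuity, and the fact that $u(t)$ is not critical. Its right end is a positive definable function of $t$, which by (F5) exceeds some $t^L$ for small $t$. $\square$

The system may become very ill conditioned as $t\to0$, but only at a polynomial rate. Interpolation of a sufficiently high fixed degree overcomes this.

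**Proposition 4.5.** *Under Assumption 2 there is a seed with which Algorithm 2 never halts, whatever evaluations preceded the call. This remains true if each value of $B$ used in step 3 is in error by at most $h^2$.*

**Proof.** Take $a$, $d_j$, $L$, $\bar t$ and $y(t)$ from Theorem 4.4, and set $K=4L+1$. Below, $C$ denotes constants which may depend on these data but not on $k$, $t_0$ or $Y_0$. Choose a rational $t_0\le\min\{\bar t,1/4\}$ small enough for the estimates that follow. By polynomial approximation, $Y_0$ can be chosen with rational coefficients so that

$$
\|Y_k(t)-y(t)\|\le t_k^K\qquad\forall t\in[0,t_k] \tag{8}
$$

holds for $k=0$. We show that if (8) holds up to index $k$, then pass $k$ does not halt and (8) holds for $k+1$.

Consider step 2. Theorem 4.4(b) gives $x_k\in\Omega$ and $f(x_j)\le f^*+t_j$ for all $j\le k$. Since $f_{\rm best}\ge f^*$, tests (a) and (c) do not cause a halt. As $y'(0)=0$,

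$$
\|x_j-p_\emptyset(y(0))\|\le t_j^K+Ct_j^2\le t_j/2\qquad\forall j\le k,
$$

so test (b) does not cause a halt either.

Now consider a node $t$ in step 3, so that $t_k/(2K)\le t\le t_k$. The vectors $\hat y$ and $\hat y+he_\sigma$ lie within $2h\le t^L$ of $y(t)$, and so all required points are in $\Omega$. Put $J=H_y(y(t),t)$. Taylor's theorem and Theorem 4.4(c) give

$$
\|M-J\|\le Ct^{-L}h,\qquad \|H(\hat y,t)-J(\hat y-y(t))\|\le Ct^{-L}h^2 .
$$

Errors of size $h^2$ in the values of $B$ only alter $C$ in these bounds. For small $t_0$ we have $\|J^{-1}\|\,\|M-J\|\le Ct^{-2L}h\le1/2$. Hence $M$ is invertible, with $\|M^{-1}\|\le2t^{-L}$, and

$$
\|\tilde y(t)-y(t)\|=\left\|M^{-1}\left[M(\hat y-y(t))-H(\hat y,t)\right]\right\|\le Ct^{-2L}h^2\le Ct_k^{2K-2L}.
$$

In step 4, the Lagrange basis polynomials of the nodes are bounded on $[0,t_k]$ by a constant depending only on $K$, by scaling. Interpolating the exact values of the analytic curve $y$ would give an error of at most $Ct_k^{2K}$ on that interval. Therefore, for $t\in[0,t_k]$,

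$$
\|Y_{k+1}(t)-y(t)\|\le Ct_k^{2K-2L}=Ct_k^{1/2}\,t_k^{3K/2}\le t_{k+1}^K,
$$

provided $Ct_0^{1/2}\le1$. This proves (8) for $k+1$. $\square$

### 4.3. The Main Convergence Result

The preceding results combine as follows.

**Theorem 4.6.** *Let Assumption 1 hold. Then exactly one of the following occurs.*

*(i) Every call of Algorithm 2 halts. The centres $\{z_m\}$ are then an infinite run of Price's method, so [20, Theorem 4.3] applies to them under its own hypotheses. Also $f_{\rm best}\to f^*$.*

*(ii) Some call never halts. The whole sequence of iterates then has finite length and converges to a global minimizer $z^*$ of $f$ on $\overline\Omega$. There is an $A>1$ such that, for all large $N$,*

$$
\|x^{[N]}-z^*\|\le\exp(-A^N)\qquad\text{and}\qquad f(x^{[N]})-f^*\le\exp(-A^N).
$$

*If Assumption 2 also holds, then (ii) occurs.*

**Proof.** Suppose every call halts. Algorithm 2 does not alter the state of Price's method, and each call evaluates a new probe point. This gives (i). Otherwise Theorem 4.1 gives (ii).

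Under Assumption 2, the seed in Proposition 4.5 is $S_m$ for some $m$. Either an earlier call never halts, or call $m$ is reached and never halts. $\square$

Thus, for each fixed problem satisfying Assumptions 1 and 2, accuracy $\varepsilon$ is reached in $O(\log\log(1/\varepsilon))$ evaluations as $\varepsilon\to0$. Optimality conditions follow without any hypothesis on multiplier estimates.

**Corollary 4.7.** *In case (ii), suppose $f$ and the active constraints are differentiable at $z^*$. Then $z^*$ is a Fritz John point of (1), and it is a KKT point if MFCQ holds there. If $F=\overline\Omega$, then $z^*$ is a global solution of (1), with or without differentiability.*

**Proof.** If the Fritz John conditions fail, Gordan's theorem gives a direction $v$ along which $f$ and all active constraints have negative derivatives. Then $z^*+\alpha v\in\Omega$ and $f(z^*+\alpha v)<f^*$ for small $\alpha>0$, which is impossible. MFCQ prevents the multiplier of $f$ from vanishing. The last claim is immediate. $\square$

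### 4.4. Remarks on the Rate

The doubly exponential form of (5) cannot be improved, even for analytic, strongly convex problems in one variable. The proof adapts the perturbation argument used for root finding by Brent, Winograd and Wolfe [6].

**Theorem 4.8.** *Let $n=q=1$ and $c_1(x)=x^2-1$. For each deterministic method which uses only values of $f$ at feasible points, there is an entire function $f$ with $1\le f''\le3$ on $[-1,1]$ and the following property. For every $N$, the $N$th point at which $f$ is evaluated is at distance at least $\exp(-4\cdot3^N)$ from the solution.*

**Proof.** Put $\delta_N=\exp(-4\cdot3^N)$, so that $\sum_{j>N}2\delta_j\le\delta_N$. Start with $f_0(x)=x^2$ and $\zeta_0=0$. Suppose $f_{N-1}'(\zeta_{N-1})=0$ and $1\le f_{N-1}''\le3$ on $[-1,1]$. Suppose also that the method has received the values of $f_{N-1}$ at $\xi_1,\dots,\xi_{N-1}$. These determine its next point $\xi_N$.

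Choose $\zeta_N=\zeta_{N-1}\pm2\delta_N$ so that $|\zeta_N-\xi_N|\ge2\delta_N$. Then $|\zeta_N-\xi_i|\ge\delta_i$ for all $i\le N$. Define

$$
f_N(x)=f_{N-1}(x)+\gamma_N(x-\zeta_N)\prod_{i<N}(x-\xi_i),\qquad
\gamma_N=\frac{-f_{N-1}'(\zeta_N)}{\prod_{i<N}(\zeta_N-\xi_i)},
$$

and return the value $f_N(\xi_N)$. The earlier values are unchanged, $f_N'(\zeta_N)=0$, and

$$
|\gamma_N|\le6\delta_N\Big/\prod_{i<N}\delta_i\le6\exp(-2\cdot3^N).
$$

The added term has second derivative at most $|\gamma_N|N^22^N$ in modulus on $[-1,1]$. These bounds sum to less than $1$, so $1\le f_N''\le3$ there, and the induction continues.

The $f_N$ converge uniformly on bounded subsets of $\mathbb C$ to an entire function $f$ which agrees with every returned value. Its minimizer on $[-1,1]$ is $\zeta^*=\lim\zeta_N$, and $|\zeta^*-\xi_N|\ge\delta_N$ for all $N$. If the method makes only finitely many evaluations, the last $f_N$ serves as $f$. $\square$

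## 5. Examples and Discussion

### 5.1. Two examples

The first example shows why kinks do no harm. Let $G(x)=|x_1|+|x_2-\sin x_1|$, and consider frames with one point in each of the four regions where $G$ is smooth. Write $\eta_0=y_0-\sin y_\emptyset$ and $\eta_1=y_1-\sin(y_\emptyset+s_\emptyset)$. The equations of Definition 2.1 become

$$
2\eta_0+s_0=\omega_0,\qquad 2\eta_1+s_1=\omega_1,\qquad 2y_\emptyset+s_\emptyset+\eta_0-\eta_1=\omega_\emptyset .
$$

This system is smooth and nonsingular, and its solution eventually does have one point in each region. The frame closes in on the minimizer without touching either kink.

The second example is

$$
\min x_1\quad\text{subject to}\quad\min\left\{|x_2-\sin x_1|,\ 2|x_1|^9\right\}-x_1^9\le0 .
$$

Here $\Omega$ is the curved horn $|x_2-\sin x_1|<x_1^9$, and the minimizer on $\overline\Omega$ is its tip at the origin. Outside a horn of twice the width, the constraint does not depend on $x_2$, so it gives no indication of where $\Omega$ lies. The constraint has zero gradient at the origin, which is therefore not a KKT point. Theorem 4.6 still gives strictly feasible iterates which converge to the origin at the rate (5).

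### 5.2. Limitations

No numerical tests have been done, and no practical advantage over the method of [20] is claimed. The new guarantee comes from the continuation phase, which forms divided differences of barrier values. Price's method does not form these. The Nelder–Mead iterations help to reject poor seeds, and they preserve his guarantee when no seed survives.

Each level frame has $2^n$ points, and $A$ may be very close to $1$. The number of seeds rejected before one survives may be enormous. No deterministic method has a bound on this initial cost which is uniform over the class, since a narrow piecewise linear dip can be hidden from any given number of evaluations. For the same reason, the method cannot certify that its current call is the last.

The rate also requires increasing precision. By Proposition 4.5, however, the seed constructed there needs only $O(\log(1/t_k))$ decimal places of each barrier value in step 3.

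## 6. Conclusion

Price's barrier method has been extended by a phase which follows a curve of level frames. For continuous problems which are subanalytic near a global minimizer on $\overline\Omega$, the whole sequence of iterates converges to such a minimizer. The asymptotic error is doubly exponentially small in the number of evaluations, and this form of rate is the best possible for deterministic feasible-point methods. Strict differentiability and convergence of multiplier estimates are no longer needed on this class. It remains open whether frames of polynomial size suffice, and whether $A$ can be made to depend only on the dimension.
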